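# Smoothness Near a Single Saddle Point Suffices for Convex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized smoothness conditions relax Lipschitz smoothness, but they still restrict the curvature at every point. We show that convex-concave minimax problems need no such global restriction. Let the feasible set have diameter $D$, and let the objective be convex-concave on a domain containing this set and a ball of radius $r\le D$ around one saddle point. Suppose that the gradient is $L$-Lipschitz on the ball and has norm at most $LD$ at its center. Outside the ball, the objective may be nondifferentiable and may grow arbitrarily fast. We prove that clipped optimistic gradient descent ascent reaches duality gap $\epsilon$ with $O(D^2/r^2+LD^3/(r\epsilon))$ gradient calls. For $r\le D/24$ and in high dimension, no randomized first-order method does better. In particular, a factor $D/r$ that is absent in convex minimization is unavoidable. We obtain matching bounds for noisy gradients and for nonsmoothness inside the ball as well. Finally, we treat unconstrained convex-concave $\ell$-smooth problems with no growth restriction on $\ell$, and determine the deterministic complexity of finding a small gradient for every superlinear power law $\ell$.

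## 1. Introduction

Minimax problems appear in robust learning, constrained optimization and equilibrium computation. They take the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y), \tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are closed convex sets. Throughout this paper $f$ is convex in $x$ and concave in $y$. We write $z=(x,y)$, $Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$, using subgradients where necessary. When $Z$ is compact, accuracy is measured by the duality gap

$$\mathrm{Gap}(\hat x,\hat y)=\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y).$$

For unconstrained problems we use $\|F(z)\|$.

The classical $O(1/\epsilon)$ complexity requires $F$ to be Lipschitz on all of $Z$. Xian et al. (2024) observed that the minimax structure itself can destroy global Lipschitz smoothness. They analyzed nonconvex strongly-concave problems in which the smoothness of each block is bounded by a function of that block's gradient norm. Their growth function must be sub-quadratic for the nonconvex block. For an unconstrained concave block it can be arbitrary, after a warm start whose cost depends on the initial gradient.

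This asymmetry raises a basic question. *Once convexity and concavity are available, where does a minimax problem have to be smooth?* We show that a neighborhood of one saddle point is enough, even if the algorithm never visits it. We also determine what this locality costs.

Our contributions are the following.

- **One ball is enough.** Suppose that $F$ is monotone on $Z$ together with a ball of radius $r\le D$ around one solution, is $L$-Lipschitz on that ball, and has norm at most $LD$ at the solution. Here $D$ bounds the diameter of $Z$. Then a clipped single-loop method needs $O(D^2/r^2+LD^3/(r\epsilon))$ calls. Noise of variance $\sigma^2$ adds $O(\sigma^2D^2/\epsilon^2)$ calls at constant success probability (Theorem 4.4).
- **The bound is optimal.** For $r\le D/24$, small $\epsilon$ and high dimension, every term is necessary for randomized algorithms. The factor $D/r$ separates minimax optimization from convex minimization (Theorem 4.8).
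- **Generalized smoothness needs no growth condition.** For unconstrained convex-concave $\ell$-smooth problems with a solution within distance $R$, we reach $\|F(z)\|\le\epsilon$ with $O(\ell(0)R/\epsilon)$ calls plus a term depending only on $\ell$ and $R$. For $\ell(u)=L_0+L_\rho u^\rho$ with fixed $\rho>1$, both terms are optimal among deterministic methods (Theorems 4.9 and 4.10, Corollary 4.11).

Our results do not cover objectives that are nonconvex in $x$.

## 2. Preliminary

### 2.1. Minimax Optimization Algorithms

If $F$ is $L$-Lipschitz on $Z$, mirror-prox (Nemirovski, 2004) and optimistic methods (Popov, 1980; Rakhlin & Sridharan, 2013) reach gap $\epsilon$ with $O(LD^2/\epsilon)$ calls. Juditsky et al. (2011) allow $\|F(z)-F(z')\|\le L\|z-z'\|+\tau$ on $Z$ and noise of variance $\sigma^2$. Their complexity is

$$O\left(\frac{LD^2}{\epsilon}+\frac{(\tau^2+\sigma^2)D^2}{\epsilon^2}\right). \tag{2}$$

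Some analyses use local constants. Malitsky (2020) treats locally Lipschitz operators, and Gorbunov et al. (2022) analyze clipped methods under assumptions on a ball around the solution. In both cases the constants refer to a region that contains the whole trajectory.

Convex minimization is better understood. The guarantee of the normalized subgradient method depends only on the growth of the objective near one minimizer (Nesterov, 2018, Section 3.2; Grimmer, 2019). This is the closest precedent for our main theorem. Its proof compares sublevel sets of the objective, and does not apply to a saddle operator.

### 2.2. Examples in Minimax Problems

**Example 1.** Distributionally robust optimization, a motivating problem of Xian et al. (2024), minimizes

$$\Phi(x)=\max_{q\in\mathcal Q}\ \sum_{i=1}^n q_il_i(x)-V(q). \tag{3}$$

Here $\mathcal Q$ is a closed convex subset of the probability simplex, and $V$ is convex and continuous. Take convex losses. For exponential losses, the smoothness constant on a ball can be exponential in its radius. For losses with kinks, it is infinite. In both cases the losses may be well behaved near a minimizer. Corollary 4.7 uses only that local behavior.

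**Example 2.** One might try to reach the smooth ball first and then run a classical method. This plan fails even for convex quadratics. For every number of steps there is a smooth convex quadratic on which gradient methods remain at a constant fraction of their initial distance from the minimizer (Nesterov, 2018, Theorem 2.1.7). A uniform guarantee must therefore hold while the iterates are far from the ball.

### 2.3. Generalized Smoothness

Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness, and Li et al. (2023) extended it to general growth functions. Let $\operatorname{lip}F(z)$ be the limit of the Lipschitz constants of $F$ on balls shrinking to $z$. All balls $B(z,r)$ are closed and Euclidean.

**Definition 2.1.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A differentiable function $f$ on the whole space is *$\ell$-smooth* if $\operatorname{lip}F(z)\le\ell(\|F(z)\|)$ for all $z$.

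On the whole space, the $l_x$-$l_y$-smoothness of Xian et al. (2024) implies this condition with $\ell=l_x+l_y$. We use one standard consequence (Li et al., 2023):

$$\|F(z)\|\le u\quad\Longrightarrow\quad F\text{ is }\ell(2u)\text{-Lipschitz on }B\big(z,\,u/\ell(2u)\big). \tag{4}$$

Indeed, along a segment starting at $z$, the map $F$ changes at speed at most $\ell(2u)$ until its norm reaches $2u$.

For convex minimization, Tyurin (2025) obtains a leading term governed by $\ell(0)$. For variational inequalities, generalized smoothness of $(L_0,L_1)$ type and related conditions are studied by Vankov et al. (2024a), Chu et al. (2026), Greenberg & Loizou (2026) and Rudomanov et al. (2026). Xie et al. (2024) obtain an $O(1/T)$ rate for $\ell$-smooth games on bounded domains, with constants determined by the gradients along the trajectory.

Superlinear growth presents a specific difficulty. If $\int_0^\infty du/\ell(u)<\infty$, the gradient can be arbitrarily large at a bounded distance from a solution. A bound involving gradients along the trajectory is then not uniform over the class. We are not aware of an earlier minimax bound for this regime that depends only on $\ell$, the initial distance and $\epsilon$.

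## 3. Algorithms

Algorithm 1 is optimistic gradient descent ascent with gradient clipping. Its output weights each query by the clipping factor used there. In the stochastic case this factor is computed from an independent sample, as in Vankov et al. (2024b). With exact gradients, one call per iteration suffices. We write $\Pi_Z$ for the projection onto $Z$.

---

**Algorithm 1** Clipped Optimistic GDA

**Input:** $z_1\in Z$, diameter bound $D$, radius $r$, accuracy $\epsilon$, number of iterations $T$.

**Parameters:** $\eta=8D^2/(\epsilon T)$, $\ \Gamma=r/(512\eta)$, $\ m_0=0$.

For $t=1,\dots,T$:

1. Set $w_t=\Pi_Z(z_t-\eta m_{t-1})$.
2. Obtain two independent oracle answers $g_t,g_t'$ at $w_t$.
3. Set $\theta_t=\Gamma/\max\{\Gamma,\|g_t'\|\}$ and $m_t=\theta_tg_t$.
4. Set $z_{t+1}=\Pi_Z(z_t-\eta m_t)$.

**Output:** $\hat z=\sum_t\theta_tw_t\big/\sum_t\theta_t$.

---

Algorithm 2 is for unconstrained $\ell$-smooth problems. It first uses Algorithm 1 inside recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024) to reach a point with a moderate gradient. It then runs the anchored extragradient iteration of Lee & Kim (2021), which builds on Yoon & Ryu (2021).

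---

**Algorithm 2** Regularized Clipping Followed by Anchoring

**Input:** $\bar z_0$, distance bound $R$, gradient level $u>0$, accuracy $\epsilon$.

**Parameters:** $L=\ell(2u)$, $\ r=u/L$, $\ c=1/192$, $\ R_j=4^{-j}R$, $\ \lambda_j=2^{j-1}cu/R$, $\ J=\min\{j\ge0:R_j\le cr\}$, $\ A_0=F$.

For $j=1,\dots,J$:

1. Set $A_j(z)=A_{j-1}(z)+\lambda_j(z-\bar z_{j-1})$.
2. Run Algorithm 1 on $A_j$ over $B(\bar z_{j-1},R_{j-1})$, with radius $cr$ and accuracy $\lambda_jR_j^2$. Use the number of iterations prescribed by Theorem 4.4 for Lipschitz constant $3L$ and $\tau=\sigma=0$. Call the output $\bar z_j$.

Set $p_0=\bar z_J$. For $k=0,\dots,\lceil 3LR/\epsilon\rceil-1$:

$$p_{k+1/2}=p_k+\frac{p_0-p_k}{k+1}-\frac{k}{k+1}\frac{F(p_k)}{L},\qquad p_{k+1}=p_k+\frac{p_0-p_k}{k+1}-\frac{F(p_{k+1/2})}{L}.$$

**Output:** the last iterate.

---

## 4. Convergence Analysis

### 4.1. Main Theorems

We state the assumptions for a set-valued operator $\mathcal F$. For problem (1), $f$ is finite and convex-concave on a product $\Omega$ of open convex sets, and $\mathcal F=\partial_xf\times\partial_y(-f)$.

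**Assumption 4.1.** The set $Z$ is compact and convex, with diameter at most $D$. The operator $\mathcal F$ has nonempty values on a set $\Omega\supseteq Z$ and is monotone there: $\langle g-g',z-z'\rangle\ge0$ for all $g\in\mathcal F(z)$ and $g'\in\mathcal F(z')$.

**Assumption 4.2.** There are $z^*\in Z$, $g^*\in\mathcal F(z^*)$, $0<r\le D$ and $L,\tau\ge0$ such that:

1. $\langle g^*,z-z^*\rangle\ge0$ for all $z\in Z$;
2. $\|g^*\|\le LD+\tau$;
3. $B(z^*,r)\subseteq\Omega$, and $\|g-g'\|\le L\|z-z'\|+\tau$ whenever $z,z'\in B(z^*,r)$, $g\in\mathcal F(z)$ and $g'\in\mathcal F(z')$.

Item 1 says that $z^*$ is a solution. Item 2 is automatic for an interior solution, where $g^*=0$, and can otherwise be ensured by enlarging $L$. The case $\tau=0$ is Lipschitz smoothness on the ball.

**Assumption 4.3.** For a fixed measurable selection $F(z)\in\mathcal F(z)$, a call at $z\in Z$ returns $F(z)+\xi$. Conditionally on all earlier calls, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

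#### 4.1.1. Analysis Results of Algorithm 1

Define the accuracy certificate

$$\mathrm{Res}=\max_{z\in Z}\frac{\sum_t\theta_t\langle F(w_t),w_t-z\rangle}{\sum_t\theta_t}. \tag{5}$$

For problem (1), the subgradient inequalities and Jensen's inequality give $\mathrm{Gap}(\hat z)\le\mathrm{Res}$.

**Theorem 4.4.** *There is a universal constant $C$ with the following property. Suppose Assumptions 4.1–4.3 hold, and let*

$$N=\frac{D^2}{r^2}+\frac Dr\cdot\frac{LD^2}{\epsilon}+\left(\frac Dr\cdot\frac{\tau D}{\epsilon}\right)^2+\frac{\sigma^2D^2}{\epsilon^2}. \tag{6}$$

*If $T\ge CN$, Algorithm 1 achieves $\mathrm{Res}\le\epsilon$ with probability at least $4/5$, and always if $\sigma=0$. The conclusion still holds if item 1 of Assumption 4.2 is weakened to $\langle g^*,z-z^*\rangle\ge-\epsilon/16$.*

For $r=D$ this recovers (2). For smaller $r$, no bound on the size or regularity of $F$ outside the ball enters (6).

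With exact gradients, the local constants need not be known.

**Corollary 4.5.** *Suppose Assumptions 4.1–4.3 hold with $\sigma=0$. There is an algorithm, given only $Z$, $D$ and $\epsilon$, that stops with $\mathrm{Res}\le\epsilon$ after $O(N\log(2N))$ calls. This holds simultaneously for every choice of $(z^*,r,L,\tau)$ satisfying Assumption 4.2.*

The theorem also covers constrained problems with any growth function.

**Corollary 4.6.** *Let $f$ be convex-concave and $\ell$-smooth on the whole space, and suppose Assumptions 4.1 and 4.3 hold. Let $z^*$ be a saddle point on $Z$. Choose $u>0$ with $u\ge\|F(z^*)\|$ and $K:=\ell(2u)D/u\ge1$. Algorithm 1 reaches gap $\epsilon$ with probability at least $4/5$ using*

$$O\left(K^2+\frac{K\,\ell(2u)D^2}{\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}\right)$$

*calls.*

For Example 1 we obtain an $O(1/\epsilon)$ bound even when $V=0$, in which case $\Phi$ is typically nonsmooth at its minimizer.

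**Corollary 4.7.** *Let the losses in (3) be finite and convex on $\mathbb R^d$. Let $x^*$ minimize $\Phi$, with $\|x_0-x^*\|\le R$ for a known $x_0$. Suppose that on $B(x^*,r)$, where $r\le R$, each loss has an $L_0$-Lipschitz gradient and the Jacobian of $l=(l_1,\dots,l_n)$ has operator norm at most $G_0>0$. A point with $\Phi(\hat x)-\Phi(x^*)\le\epsilon$ can be found with*

$$O\left(\frac{R^2}{r^2}+\frac Rr\cdot\frac{L_0R^2+G_0R}{\epsilon}\right)$$

*exact evaluations of $l$ and of weighted subgradients of the losses.*

#### 4.1.2. Lower Bounds

**Theorem 4.8.** *Let $0<r\le D/24$, $L,\tau\ge0$ and $\epsilon>0$. Consider problems (1), in sufficiently high dimension, that satisfy Assumptions 4.1 and 4.2 with $g^*=0$. Any randomized algorithm that queries exact values and subgradients in $Z$, and reaches gap $\epsilon$ with probability at least $2/3$ on all these problems, needs*

$$\Omega\left(\frac{D^2}{r^2}+\frac{LD^3}{r\epsilon}+\frac{\tau^2D^4}{r^2\epsilon^2}\right)$$

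*calls in the worst case. If $\epsilon\le LD^2/36$ and only the oracle of Assumption 4.3 is available, $\Omega(\sigma^2D^2/\epsilon^2)$ calls are necessary as well.*

#### 4.1.3. Analysis Results of Algorithm 2

An unconstrained $\ell$-smooth problem is smooth near every point with a small gradient. This removes the factor $D/r$ from the leading term.

**Theorem 4.9.** *Let $f$ be convex-concave and $\ell$-smooth on the whole space. Suppose $F(z^*)=0$ and $\|\bar z_0-z^*\|\le R$. For every $u>0$, Algorithm 2 returns a point with $\|F(z)\|\le\epsilon$ using*

$$O\left(1+\frac{\ell(2u)R}{\epsilon}+\left(\frac{\ell(2u)R}{u}\right)^2\right)$$

*exact gradient calls.*

The bound involves only one value of $\ell$. By continuity we can choose $u$ with $\ell(2u)\le2\ell(0)$, which gives the leading term $O(\ell(0)R/\epsilon)$.

**Theorem 4.10.** *Suppose $r_\infty:=\int_0^\infty du/\ell(u)$ is finite, $R\ge3r_\infty$ and $\epsilon>0$. In sufficiently high dimension, any randomized first-order algorithm that solves every problem of Theorem 4.9 with probability at least $2/3$ needs at least $\lfloor R^2/(9r_\infty^2)\rfloor$ calls.*

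**Corollary 4.11.** *Let $\ell(u)=L_0+L_\rho u^\rho$ with $L_0,L_\rho>0$ and $\rho>1$, and put $r_*=L_0^{1/\rho-1}L_\rho^{-1/\rho}$. For $R\ge3r_\infty$, the dimension-free deterministic complexity of the problem in Theorem 4.9 is*

$$\Theta\left(\frac{L_0R}{\epsilon}+\frac{R^2}{r_*^2}\right),$$

*with constants depending only on $\rho$.*

### 4.2. Sketch of Proof

Complete proofs are in the Appendix. Here take $z^*=0$, $g^*=0$ and $\tau=\sigma=0$. Put $\kappa=2D/r$ and define

$$G(z)=\kappa F(z/\kappa).$$

This is a magnified copy of the operator near the solution. It is $L$-Lipschitz on all of $Z$, and it is used only in the analysis. Adding two monotonicity inequalities gives our main estimate (Lemma A.1):

$$\|F(z)-G(z)\|\le\frac{\langle F(z),z\rangle}{s}+\kappa Ls\qquad\text{for all }0<s\le r/2. \tag{7}$$

Thus $F$ can differ from a Lipschitz map only where $\langle F(z),z-z^*\rangle$ is large. This inner product also measures the progress of a gradient step toward $z^*$. After clipping, the squared error in (7) is at most a multiple of that progress, so it can be absorbed into the left side of the optimistic regret bound.

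The absorption step follows the self-bounding argument for smooth nonnegative losses (Srebro et al., 2010). Testing monotonicity against a ball to bound the size of an operator is also classical (Rockafellar, 1969). The new ingredient is the comparison with the magnified operator, which transfers smoothness from the ball to the whole feasible set.

For the lower bound, we interpolate concavely along a hidden direction in $y$. Near the designated saddle point, the objective is a multiple of a smooth function of $x$. Near the starting point, it is a nonsmooth function of $x$ that can be larger by a factor of order $D/r$. The algorithm sees only the latter function.

### 4.3. Discussion

Table 1 compares minimization with minimax optimization under Assumption 4.2, with $g^*=0$ and exact gradients. In minimization, $T$ normalized subgradient steps give error at most $\max_{\|x-x^*\|\le D/\sqrt T}f(x)-f(x^*)$ (Nesterov, 2018). For $T\ge D^2/r^2$, this is at most $LD^2/(2T)+\tau D/\sqrt T$. The local constants therefore enter unchanged. In minimax optimization they must be multiplied by $D/r$.

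| Problem | Smooth on the ball ($\tau=0$) | Bounded subgradients on the ball ($L=0$) |
|---|---|---|
| Convex minimization (known) | $O(K^2+LD^2/\epsilon)$ | $O(K^2+\tau^2D^2/\epsilon^2)$ |
| Convex-concave minimax | $\Theta(K^2+KLD^2/\epsilon)$ | $\Theta(K^2+K^2\tau^2D^2/\epsilon^2)$ |

*Table 1. Dimension-free oracle complexity, with $K=D/r\ge24$.*

Theorem 4.4 also gives Hölder rates. Suppose $g^*=0$ and $\|F(z)-F(z')\|\le H\|z-z'\|^\alpha$ on the ball, where $0\le\alpha\le1$. Assumption 4.2 then holds with $L=Ha^{\alpha-1}$ and $\tau=Ha^\alpha$ for every $a>0$. Choosing $a^{1+\alpha}=\epsilon/(KH)$ gives $O\big(K^2+(KHD^{1+\alpha}/\epsilon)^{2/(1+\alpha)}\big)$ exact calls.

Two limitations deserve mention. First, monotonicity must hold on the full ball, including any part outside $Z$. This can fail for a Lagrangian with a zero multiplier, which is why Corollary 4.7 uses an augmented formulation. Second, Theorem 4.9 holds for every $\ell$, but we do not claim that its additive term is optimal for linear or sublinear growth.

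## 5. Conclusion

For convex-concave problems satisfying Assumption 4.2 with $\tau=0$, smoothness on one ball around one saddle point gives a uniform $O(1/\epsilon)$ guarantee. The cost of this locality is a factor $D/r$ and an additive term $D^2/r^2$, and both are necessary. For unconstrained $\ell$-smooth problems the factor disappears, however fast $\ell$ grows. It remains open whether the bound on $\|g^*\|$ in Assumption 4.2 can be removed for boundary solutions.

## References

Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Chen, L. and Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, 25, 2024.

Chu, Z., Liu, H., and Huang, Y. Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities. arXiv:2610.14839, 2026.

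Gorbunov, E., Danilova, M., Dobre, D., Dvurechensky, P., Gasnikov, A., and Gidel, G. Clipped stochastic methods for variational inequalities with heavy-tailed noise. *NeurIPS*, 2022.

Greenberg, E. and Loizou, N. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886, 2026.

Grimmer, B. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM Journal on Optimization*, 29(2), 2019.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1), 2015.

Juditsky, A., Nemirovski, A., and Tauvel, C. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 1(1), 2011.

Lee, S. and Kim, D. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.

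Li, H., Qian, J., Tian, Y., Rakhlin, A., and Jadbabaie, A. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

Malitsky, Y. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, 184, 2020.

Nemirovski, A. Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2), 1992.

Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Lectures on Convex Optimization*. Springer, 2018.

Popov, L. D. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 28, 1980.

Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

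Rockafellar, R. T. Local boundedness of nonlinear, monotone operators. *Michigan Mathematical Journal*, 16, 1969.

Rudomanov, M., Fomin, I., Gasnikov, A. V., and Stonyakin, F. S. Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296, 2026.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

Tyurin, A. Toward a unified theory of gradient descent under generalized smoothness. *ICML*, 2025.

Vankov, D., Nedić, A., and Sankar, L. Adaptive methods for variational inequalities under relaxed smoothness assumption. arXiv:2402.05691, 2024a.

Vankov, D., Nedić, A., and Sankar, L. Generalized smooth stochastic variational inequalities: Almost sure convergence and convergence rates. Preprint, 2024b.

Woodworth, B. and Srebro, N. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

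Xian, W., Chen, Z., and Huang, H. Delving into the convergence of generalized smooth minimax optimization. *ICML*, 2024.

Xie, Y.-F., Zhao, P., and Zhou, Z.-H. Gradient-variation online learning under generalized smoothness. arXiv:2408.09074, 2024.

Yoon, T. and Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

Zhang, J., He, T., Sra, S., and Jadbabaie, A. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

## A. Convergence Analysis of Algorithm 1

Translate the space so that $z^*=0$. Extend the selection $F$ to $B(0,r)$ by choosing arbitrary elements of $\mathcal F$. For $z\in Z$, define

$$\kappa=\frac{2D}{r}\ge2,\qquad G(z)=g^*+\kappa\big(F(z/\kappa)-g^*\big),\qquad \phi(z)=\langle F(z)-g^*,z\rangle\ge0.$$

**Lemma A.1.** *For all $z,z'\in Z$ and $0<s\le r/2$,*

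$$\|G(z)-G(z')\|\le L\|z-z'\|+\kappa\tau,\qquad \|G(z)\|\le2LD+2\kappa\tau, \tag{8}$$

$$\|F(z)-G(z)\|\le\frac{\phi(z)}s+\kappa Ls+\kappa\tau. \tag{9}$$

*Proof.* Since $\|z/\kappa\|\le r/2$, items 2 and 3 of Assumption 4.2 give (8).

Let $\|h\|=s$ and $w=z/\kappa+h$, so that $w\in B(0,r)$. Put $a=F(z)-g^*$ and $b=F(w)-g^*$. Monotonicity for the pairs $(z,w)$ and $(w,0)$ gives

$$\langle a-b,z-w\rangle\ge0,\qquad(\kappa-1)\langle b,w\rangle\ge0.$$

Their sum is $\langle a,z-w\rangle+\langle b,\kappa w-z\rangle\ge0$. Substituting $z-w=(1-1/\kappa)z-h$ and $\kappa w-z=\kappa h$, we obtain

$$\langle a-\kappa b,h\rangle\le(1-1/\kappa)\phi(z)\le\phi(z).$$

Now $F(z)-G(z)=a-\kappa b+\kappa\big(F(w)-F(z/\kappa)\big)$. Hence

$$\langle F(z)-G(z),h\rangle\le\phi(z)+\kappa(Ls+\tau)s.$$

Maximizing over $\|h\|=s$ proves (9). $\square$

Let $\operatorname{clip}(v)=\Gamma v/\max\{\Gamma,\|v\|\}$. This is the projection onto $B(0,\Gamma)$, so it is nonexpansive. We also need a bound that improves when $v$ is large.

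**Lemma A.2.** *For all $v$ and $v'$,*

$$\|\operatorname{clip}(v)-\operatorname{clip}(v')\|\le\frac{2\Gamma}{\max\{\Gamma,\|v\|\}}\,\|v-v'\|.$$

*Proof.* Put $a=\max\{\Gamma,\|v\|\}$ and $a'=\max\{\Gamma,\|v'\|\}$. The difference equals

$$\frac\Gamma a\Big[(v-v')+(a'-a)\frac{v'}{a'}\Big].$$

Use $|a'-a|\le\|v-v'\|$ and $\|v'\|\le a'$. $\square$

The next lemma is the standard optimistic regret bound (Rakhlin & Sridharan, 2013).

**Lemma A.3.** *For every $z\in Z$,*

$$\eta\sum_{t=1}^T\langle m_t,w_t-z\rangle\le\frac{D^2}2+\eta^2\sum_{t=1}^T\|m_t-m_{t-1}\|^2-\frac18\sum_{t=2}^T\|w_t-w_{t-1}\|^2.$$

*Proof.* The two projections give

$$2\eta\langle m_t,z_{t+1}-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2-\|z_{t+1}-z_t\|^2,$$

$$2\eta\langle m_{t-1},w_t-z_{t+1}\rangle\le\|z_{t+1}-z_t\|^2-\|z_{t+1}-w_t\|^2-\|w_t-z_t\|^2.$$

Young's inequality gives

$$2\eta\langle m_t-m_{t-1},w_t-z_{t+1}\rangle\le2\eta^2\|m_t-m_{t-1}\|^2+\tfrac12\|z_{t+1}-w_t\|^2.$$

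Add the three inequalities and sum over $t$. Then use $\|w_t-w_{t-1}\|^2\le2\|w_t-z_t\|^2+2\|z_t-w_{t-1}\|^2$. $\square$

**Proof of Theorem 4.4.** We use only the weakened form of item 1. Put $\nu=\kappa\tau+\sigma$. For a sufficiently large universal $C$, the condition $T\ge CN$ implies

$$\eta\nu\sqrt T\le\frac D{100},\qquad\Gamma\ge40(LD+\nu),\qquad T\ge2^{14}\frac{D^2}{r^2}. \tag{10}$$

The first inequality follows from $\nu^2D^2/\epsilon^2\le8N$. The second follows from $\Gamma=r\epsilon T/(4096D^2)$ and $2\nu D^2/(r\epsilon)\le D^2/r^2+\nu^2D^2/\epsilon^2$. In particular, $\eta L=rL/(512\Gamma)\le1/6$.

Write $g_t=F(w_t)+\xi_t$, $g_t'=F(w_t)+\xi_t'$ and $\phi_t=\phi(w_t)$. Define

$$\mathcal R=\max_{z\in Z}\ \eta\sum_t\theta_t\langle F(w_t),w_t-z\rangle,\qquad S=\eta\sum_t\theta_t\phi_t.$$

Taking $z=z^*=0$ in the maximum gives

$$S\le\mathcal R+\frac{\eta T\epsilon}{16}=\mathcal R+\frac{D^2}2. \tag{11}$$

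*Step 1: the clipped error is controlled by $\theta_t\phi_t$.* Let

$$e_t=\big(\|F(w_t)-G(w_t)\|-\kappa\tau\big)_+,\qquad a_t=\min\{\Gamma,\theta_te_t\}.$$

By (9),

$$\phi_t\ge e_ts-\kappa Ls^2\qquad\text{for }0\le s\le r/2. \tag{12}$$

Choose $s=a_tr/(2\Gamma)$ and multiply by $\theta_t\le1$. Since $\kappa r=2D$,

$$\theta_t\phi_t\ge\frac{a_t^2r}{2\Gamma}\Big(1-\frac{LD}\Gamma\Big)\ge\frac{a_t^2r}{4\Gamma}.$$

Put $\Delta_t=\|m_t-\operatorname{clip}(G(w_t))\|$. We have $m_t=\operatorname{clip}(g_t')+\theta_t(\xi_t-\xi_t')$. Lemma A.2 therefore gives

$$\Delta_t\le2\min\big\{\Gamma,\ \theta_t(e_t+\kappa\tau+\|\xi_t'\|)\big\}+\|\xi_t\|+\|\xi_t'\|\le2a_t+n_t,$$

where $n_t=2\kappa\tau+\|\xi_t\|+3\|\xi_t'\|$ satisfies $\mathbb En_t^2\le16\nu^2$. Consequently,

$$\Delta_t^2\le\frac{32\Gamma}r\,\theta_t\phi_t+2n_t^2. \tag{13}$$

*Step 2: the regret is bounded.* We have $\|m_1-m_0\|\le\Gamma+\Delta_1$. For $t\ge2$, nonexpansiveness of clipping and (8) give

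$$\|m_t-m_{t-1}\|\le\Delta_t+\Delta_{t-1}+L\|w_t-w_{t-1}\|+\kappa\tau.$$

Therefore

$$\sum_t\|m_t-m_{t-1}\|^2\le2\Gamma^2+8\sum_t\Delta_t^2+4T\kappa^2\tau^2+4L^2\sum_{t\ge2}\|w_t-w_{t-1}\|^2.$$

Insert this into Lemma A.3. The last sum is absorbed because $4\eta^2L^2\le1/8$. Using (13) and $\eta\Gamma=r/512$, we obtain

$$\mathcal R\le D^2+\frac S2+W, \tag{14}$$

where

$$W=16\eta^2\sum_tn_t^2+4\eta^2T\kappa^2\tau^2+\eta\Big|\sum_t\theta_t\langle\xi_t,w_t\rangle\Big|+\eta D\Big\|\sum_t\theta_t\xi_t\Big\|.$$

The factor $\theta_t$ is computed from $g_t'$, so $\theta_t\xi_t$ is a martingale difference. Hence, by (10),

$$\mathbb EW\le260\eta^2T\nu^2+2\eta\sigma D\sqrt T\le\frac{D^2}{20}.$$

By Markov's inequality and a union bound, with probability at least $4/5$ we have both

$$W\le D^2/2\qquad\text{and}\qquad\sum_t\|\xi_t'\|\le10\sigma T.$$

Both inequalities hold deterministically if $\sigma=0$. On this event, (11) and (14) imply $\mathcal R\le4D^2$ and $S\le4D^2$.

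*Step 3: the total weight is large.* If $\theta_t<1$, then $\theta_t\|g_t'\|=\Gamma$. Thus $1-\theta_t\le\theta_t\|g_t'\|/\Gamma$ in every iteration.

Taking $s=r/2$ in (12) gives $e_t\le2\phi_t/r+LD$. Together with (8), this yields

$$\theta_t\|g_t'\|\le3LD+3\kappa\tau+\|\xi_t'\|+\frac{2\theta_t\phi_t}r.$$

On the event from Step 2, it follows from (10) that

$$\sum_t(1-\theta_t)\le\frac{10T(LD+\nu)}\Gamma+\frac{2S}{\eta\Gamma r}\le\frac T4+\frac{4096D^2}{r^2}\le\frac T2.$$

We conclude that

$$\mathrm{Res}=\frac{\mathcal R}{\eta\sum_t\theta_t}\le\frac{8D^2}{\eta T}=\epsilon.\qquad\square$$

**Proof of Corollary 4.5.** For $k=0,1,2,\dots$, run Algorithm 1 with $T=2^k$ and each radius $2^{-i}D$, $0\le i\le k$. Stop when (5) is at most $\epsilon$. Evaluating (5) needs no further oracle calls.

Assumption 4.2 remains valid when $r$ is replaced by the radius $r'=2^{-i}D$ in $(r/2,r]$. This increases $N$ by a factor of at most $4$. We may assume $C\ge1$. Once $2^k\ge4CN$, the radius $r'$ is on the list, and its run succeeds by Theorem 4.4. Summing the costs proves the claim. $\square$

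**Proof of Corollary 4.6.** By (4), Assumption 4.2 holds with $L=\ell(2u)$, $\tau=0$ and $r=u/L\le D$. Item 2 holds because $\|F(z^*)\|\le u\le LD$. Apply Theorem 4.4. $\square$

**Proof of Corollary 4.7.** We use the augmented Lagrangian

$$f(x,y)=\max_{q\in\mathcal Q}\Big\{\langle q,l(x)\rangle-V(q)-\frac{G_0}{2R}\|Rq-y\|^2\Big\}.$$

It is convex in $x$ as a maximum of convex functions. It is concave in $y$ because the expression in braces is jointly concave in $(q,y)$. Both properties hold on the whole space.

Let $q=q(x,y)$ be the unique maximizer. A selection of the saddle operator is

$$F(x,y)=\Big(\sum_iq_i\nabla l_i(x),\ \frac{G_0}R(y-Rq)\Big),$$

with subgradients where needed. The maximizer is a proximal map evaluated at $y/R+l(x)/(G_0R)$. For $x,x'\in B(x^*,r)$, nonexpansiveness of this map gives

$$\|q(x,y)-q(x',y')\|\le\frac{\|x-x'\|+\|y-y'\|}R.$$

So $F$ is $(L_0+4G_0/R)$-Lipschitz on $B(x^*,r)\times\mathbb R^n$.

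By Danskin's theorem and $0\in\partial\Phi(x^*)$, some maximizer $q^*$ in (3) at $x^*$ satisfies $\sum_iq_i^*\nabla l_i(x^*)=0$. Then $q(x^*,Rq^*)=q^*$ and $F(x^*,Rq^*)=0$.

Apply Theorem 4.4 on $Z=B(x_0,R)\times R\mathcal Q$ with $D=3R$. We have $\max_{y\in R\mathcal Q}f(\hat x,y)=\Phi(\hat x)$ and $f(x^*,\hat y)\le\Phi(x^*)$. Hence the gap bounds $\Phi(\hat x)-\Phi(x^*)$. $\square$

## B. Proof of Theorem 4.8

We use the classical hard function of Nemirovski & Yudin (1983), randomized as in Woodworth & Srebro (2017). Fix an integer $n\ge1$ and $\delta>0$, and put $\gamma=\delta/(8n)$. Let $v_1,\dots,v_n$ be a uniformly random orthonormal family in $\mathbb R^d$, and let $v_0$ be an independent uniform unit vector. Define the convex $1$-Lipschitz function

$$P(x)=\max_{1\le i\le n}\{\langle v_i,x\rangle+\delta-4i\gamma\}.$$

For $1\le k\le n$, call $(x,y)$ *$k$-blind* if $|\langle v_i,x\rangle|<\gamma$ for all $i\ge k$ and $|\langle v_0,y\rangle|<\gamma$. At such a point, the $k$-th affine piece exceeds every later piece throughout $B(x,\gamma)$. It also exceeds $\delta-4n\gamma-2\gamma\ge\delta/4$ there. Thus

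$$\text{on }B(x,\gamma),\quad P\text{ depends only on }v_1,\dots,v_k,\quad\text{and}\quad P>\delta/4. \tag{15}$$

**Lemma B.1.** *Fix $Q>0$. Suppose that for each $k$, the oracle answer at any point that is $k$-blind or has norm greater than $Q$ depends only on that point and $v_1,\dots,v_k$. If $d$ is sufficiently large, the output of any randomized algorithm making at most $n-1$ queries is, with probability at least $9/10$, either $n$-blind or of norm greater than $Q$.*

*Proof.* Pad the algorithm to exactly $n-1$ queries, and regard its output as query $n$. Consider a modified run in which query $k$ is always answered by the assumed function of the query and $v_1,\dots,v_k$, extended arbitrarily to other points.

In this run, query $(x_k,y_k)$ depends only on the random seed and $v_1,\dots,v_{k-1}$. Condition on these. If the query has norm at most $Q$, each inner product in the definition of $k$-blindness has second moment at most $Q^2/(d-n)$.

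By Chebyshev's inequality and a union bound, every query $k$ is $k$-blind or has norm greater than $Q$, except with probability at most

$$\frac{n(n+1)Q^2}{\gamma^2(d-n)}.$$

This is at most $1/10$ for large $d$. Outside the exceptional event, the modified and actual runs agree by induction. $\square$

Put $R=D/3\ge8r$ and $\mathcal X=\mathcal Y=B(0,R)\subset\mathbb R^d$. The set $Z$ has diameter at most $D$. We apply Lemma B.1 with $Q=D$, so no feasible point has norm greater than $Q$. The oracle returns the function value and the element of $\mathcal F$ with the least norm. Averaging over the random vectors gives a fixed instance on which the algorithm fails with probability at least $9/10$.

It suffices to prove each term separately. A term bounded by a universal constant is dominated by $D^2/r^2$.

**The term $D^2/r^2$.** Take $\delta=r$, $n=\lfloor R^2/(4r^2)\rfloor$ and

$$f(x,y)=\frac{4\epsilon}r\,P(x)_+.$$

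The point $x^*=-2r\sum_{i=1}^nv_i$ lies in $\mathcal X$, and $P<0$ on $B(x^*,r)$. So Assumption 4.2 holds at $(x^*,0)$ with $g^*=0$, for all $L,\tau\ge0$. By (15), Lemma B.1 applies, and an $n$-blind output has gap greater than $\epsilon$.

**A concave interpolation.** For the next two terms, take $\delta=R/\sqrt n$ and $x^*=-\delta\sum_{i=1}^nv_i$. Then $x^*\in\mathcal X$ and $P(x^*)<0$. Let $f_0$ and $\psi$ be finite convex functions that vanish near $x^*$ and satisfy

$$0\le f_0\le\psi\le\Big(\frac12+\frac R{8r}\Big)f_0. \tag{16}$$

Write $t=R-\langle v_0,y\rangle$. On $\Omega=\mathbb R^d\times\{y:t>-2r\}$, define

$$f(x,y)=\begin{cases}\dfrac{t+2r}{4r}\,f_0(x),&-2r<t\le2r,\\[2mm] f_0(x)+\dfrac{t-2r}{R/2-2r}\,\big(\psi(x)-f_0(x)\big),&2r\le t\le R/2,\\[2mm] \psi(x),&t\ge R/2.\end{cases}$$

For fixed $y$, this is a nonnegative combination of $f_0$ and $\psi$, so it is convex in $x$. For fixed $x$, it is continuous and piecewise linear in $t$. By (16), its slopes satisfy

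$$\frac{f_0(x)}{4r}\ge\frac{\psi(x)-f_0(x)}{R/2-2r}\ge0.$$

Hence it is concave in $y$.

Let $z^*=(x^*,Rv_0)$. Both $Z$ and $B(z^*,r)$ lie in $\Omega$. On this ball $|t|\le r$, and

$$\mathcal F(x,y)=\Big(\frac{t+2r}{4r}\,\partial f_0(x),\ \frac{f_0(x)}{4r}\,v_0\Big). \tag{17}$$

In particular, $\mathcal F(z^*)=\{0\}$. Since $0\le f(x,y)\le\psi(x)=f(x,0)$ and $f(x^*,\cdot)=0$, we also have

$$\mathrm{Gap}(\hat x,\hat y)=\psi(\hat x).$$

At a blind point, $t>R-\gamma>R/2$, so $f=\psi$ in a neighborhood. In both instances below, $\psi$ is a fixed function of $P$. Lemma B.1 therefore applies by (15).

**The term $LD^3/(r\epsilon)$.** Assume $L>0$. Put $\Lambda=LR/(32r)$ and

$$\psi=\frac\Lambda2P_+^2,\qquad f_0(x)=\min_{x'}\Big\{\psi(x')+\frac L4\|x-x'\|^2\Big\}.$$

The Moreau envelope $f_0$ is convex and $(L/2)$-smooth, with $0\le f_0\le\psi$. Since $P_+$ is $1$-Lipschitz, the Cauchy–Schwarz inequality gives

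$$P(x)_+^2\le\big(P(x')_++\|x-x'\|\big)^2\le\Big(\frac2\Lambda+\frac4L\Big)\Big(\psi(x')+\frac L4\|x-x'\|^2\Big).$$

Thus $\psi\le(1+R/(16r))f_0$. This implies (16) because $R\ge8r$.

On $B(x^*,r)$ we have $\|\nabla f_0\|\le Lr/2$. For $z,z'\in B(z^*,r)$, formula (17) gives

$$\|F(z)-F(z')\|\le\frac{3L}8\|x-x'\|+\frac L8\|y-y'\|+\frac L8\|x-x'\|\le L\|z-z'\|.$$

So Assumption 4.2 holds. By (15), an $n$-blind output has gap greater than

$$\frac{\Lambda\delta^2}{32}=\frac{LR^3}{1024\,rn}.$$

Choose $n=\lfloor LR^3/(1024r\epsilon)\rfloor$.

**The term $\tau^2D^4/(r^2\epsilon^2)$.** Take $f_0=(\tau/2)P_+$ and $\psi=(R/(8r))f_0$. These functions satisfy (16). On $B(z^*,r)$, every element of (17) has norm at most $3\tau/8+\tau/8=\tau/2$. Hence Assumption 4.2 holds.

An $n$-blind output has gap greater than $\tau R^2/(64r\sqrt n)$. Choose $n=\lfloor(\tau R^2/(64r\epsilon))^2\rfloor$.

**The noise term.** This is the usual two-point argument. Let $a=4\epsilon/R^2\le L$ and $f(x,y)=\frac a2(x_1-\vartheta)^2$, where $\vartheta\in\{-R,R\}$. Add Gaussian noise of variance $\sigma^2$ to the first gradient coordinate.

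A point with gap at most $\epsilon$ satisfies $|x_1-\vartheta|<R$, so it identifies the sign of $\vartheta$. Each call contributes $32\epsilon^2/(\sigma^2R^2)$ to the Kullback–Leibler divergence between the two transcript distributions. By Pinsker's inequality, success probability $2/3$ requires $\Omega(\sigma^2R^2/\epsilon^2)$ calls. $\square$

## C. Convergence Analysis of Algorithm 2

We use the notation of Algorithm 2 and put $K=R/r$. By (4), $F$ is $L$-Lipschitz on $B(z,r)$ whenever $\|F(z)\|\le u$.

**Lemma C.1.** *The first loop uses $O(K^2)$ calls. Its output satisfies $\|F(\bar z_J)\|\le u/48$ and $\|\bar z_J-z^*\|\le4R/3$.*

*Proof.* Put $z_0^*=z^*$. For $j\ge1$, the operator $A_j$ is continuous and $\lambda_j$-strongly monotone, so it has a unique zero $z_j^*$. We prove by induction that $\|\bar z_j-z_j^*\|\le R_j$. This holds for $j=0$.

Assume it holds for all indices smaller than $j$, where $j\le J$. Since $A_{j-1}(z_j^*)=\lambda_j(\bar z_{j-1}-z_j^*)$, monotonicity gives

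$$\langle\bar z_{j-1}-z_j^*,\ z_j^*-z_{j-1}^*\rangle\ge0.$$

It follows that

$$\|\bar z_{j-1}-z_j^*\|^2+\|z_j^*-z_{j-1}^*\|^2\le R_{j-1}^2. \tag{18}$$

The same inequality holds at all earlier stages. For $1\le i\le j$, we therefore have $\|z_j^*-\bar z_{i-1}\|\le\sum_{k=i}^jR_{k-1}\le\frac43R_{i-1}$. Hence

$$\|F(z_j^*)\|=\Big\|\sum_{i=1}^j\lambda_i(z_j^*-\bar z_{i-1})\Big\|\le\frac43\sum_{i=1}^j\lambda_iR_{i-1}\le\frac83cu. \tag{19}$$

Since $R_{j-1}>cr$, we have $\lambda_j\le cu/R_{j-1}<L$ and $\sum_{i\le j}\lambda_i\le2L$. By (19), $A_j$ is $3L$-Lipschitz on $B(z_j^*,cr)$. By (18), $z_j^*$ belongs to the feasible ball of stage $j$.

Theorem 4.4 now applies with $D=2R_{j-1}$ and $g^*=0$. Strong monotonicity and Jensen's inequality give

$$\lambda_j\|\bar z_j-z_j^*\|^2\le\mathrm{Res}\le\lambda_jR_j^2.$$

This completes the induction.

Stage $j$ costs

$$O\Big(\frac{R_{j-1}^2}{r^2}+\frac{LR_{j-1}}{r\lambda_j}\Big)=O(8^{-j}K^2)$$

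calls, so the total is $O(K^2)$. Finally, (19) and $R_J\le cr$ give $\|F(\bar z_J)\|\le\frac83cu+Lcr\le u/48$. Inequality (18) gives $\|\bar z_J-z^*\|\le\sum_{j=0}^JR_j\le4R/3$. Both conclusions also hold when $J=0$. $\square$

The next lemma uses the potential function of Lee & Kim (2021). The additional point is that every step stays in a ball where $F$ is $L$-Lipschitz.

**Lemma C.2.** *If $g:=\|F(p_0)\|\le u/48$, then $\|F(p_k)\|\le2L\|p_0-z^*\|/k$ for all $k\ge1$.*

*Proof.* Write $F_k=F(p_k)$, also for half-integer indices, and $d_k=p_k-p_0$. Define

$$E_k=\frac{k^2}{2L}\|F_k\|^2+k\langle F_k,d_k\rangle.$$

We prove by induction that

$$E_k\le0,\qquad\|F_k\|\le8g,\qquad L\|d_k\|\le16(k+1)g. \tag{20}$$

All three statements hold for $k=0$. Assume them for $k$.

First, $\|p_{k+1/2}-p_k\|\le24g/L\le r$, so $\|F_{k+1/2}\|\le32g$. This implies $\|p_{k+1}-p_k\|\le48g/L\le r$. Both new points lie in $B(p_k,r)$, and therefore

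$$(k+1)\|F_{k+1}-F_{k+1/2}\|\le\|(k+1)F_{k+1/2}-kF_k\|. \tag{21}$$

Since $d_{k+1}=\frac k{k+1}d_k-F_{k+1/2}/L$, we also have $L\|d_{k+1}\|\le16kg+32g=16(k+2)g$.

Next, the update gives two expressions for the same vector:

$$k(k+1)(p_{k+1}-p_k)=-kd_k-\frac{k(k+1)}LF_{k+1/2}=-(k+1)d_{k+1}-\frac{(k+1)^2}LF_{k+1/2}.$$

Its inner product with $F_{k+1}-F_k$ is nonnegative by monotonicity. Pair $F_k$ with the first expression and $F_{k+1}$ with the second. Rearranging yields

$$E_{k+1}-E_k\le\frac1{2L}\Big[(k+1)^2\|F_{k+1}-F_{k+1/2}\|^2-\|(k+1)F_{k+1/2}-kF_k\|^2\Big].$$

The right side is nonpositive by (21). Hence $E_{k+1}\le0$, and monotonicity between $p_{k+1}$ and $p_0$ gives

$$\frac{k+1}{2L}\|F_{k+1}\|^2\le-\langle F_{k+1},d_{k+1}\rangle\le-\langle F_0,d_{k+1}\rangle\le\frac{16(k+2)g^2}L.$$

Thus $\|F_{k+1}\|\le8g$, which proves (20).

Finally, $E_k\le0$ and $\langle F_k,p_k-z^*\rangle\ge0$ imply

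$$\frac k{2L}\|F_k\|^2\le\langle F_k,p_0-p_k\rangle\le\|F_k\|\,\|p_0-z^*\|.\qquad\square$$

**Proof of Theorem 4.9.** By Lemmas C.1 and C.2, $\|F(p_k)\|\le8LR/(3k)$. The output therefore has gradient norm at most $\epsilon$. The total cost is $O(1+K^2+LR/\epsilon)$, where $L=\ell(2u)$ and $K=\ell(2u)R/u$. $\square$

## D. Lower Bound for Superlinear Growth

**Proof of Theorem 4.10.** We may take the starting point to be the origin. We construct a convex function of $x$ alone, and ignore $y$ and $v_0$ in Lemma B.1. Let

$$n=\Big\lfloor\frac{R^2}{9r_\infty^2}\Big\rfloor,\qquad\delta=r_\infty,\qquad x^*=-3r_\infty\sum_{i=1}^nv_i.$$

Then $\|x^*\|\le R$. Define $P$ and $\gamma$ as in Appendix B.

Fix a large number $U>2\epsilon$. Let $\chi(0)=\chi'(0)=0$, and let $\chi'$ solve $\chi''=\ell(\chi')$ until it reaches $U$, remaining constant afterwards. It reaches $U$ at the argument $\int_0^Udu/\ell(u)<r_\infty$. With $\Lambda=32UR/r_\infty$, set

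$$f_1(x)=\chi(\|x-x^*\|),\qquad f_2(x)=\Lambda P(x),\qquad f_3(x)=2\Lambda(\|x\|-2R).$$

The function $\varphi=\max\{f_1,f_2,f_3\}$ is convex and $2\Lambda$-Lipschitz. As in the local smoothing technique of Guzmán & Nemirovski (2015), the hard instance is its Moreau envelope

$$f(x)=\min_{x'}\Big\{\varphi(x')+\frac\Lambda\gamma\|x-x'\|^2\Big\}.$$

Let $\pi(x)$ be the minimizer. The map $\pi$ is nonexpansive, $\|\pi(x)-x\|\le\gamma$, and $\nabla f(x)\in\partial\varphi(\pi(x))$. The gradient of $f$ is $(2\Lambda/\gamma)$-Lipschitz.

*The instance is $\ell$-smooth.* On $B(x^*,2r_\infty)$, both $f_2$ and $f_3$ are negative, so $\varphi=f_1$. In particular, $x^*$ minimizes both $\varphi$ and $f$, and $\varphi(x^*)=0$.

At distance $s$ from $x^*$, the Hessian of $f_1$, where it exists, has eigenvalues $\chi''(s)$ and $\chi'(s)/s$. Both are at most $\ell(\chi'(s))$, because $\ell$ and $\chi'$ are non-decreasing. By continuity, $f_1$ is $\ell$-smooth.

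If $\|\pi(x)-x^*\|<2r_\infty$, then $\nabla f=\nabla f_1\circ\pi$ near $x$. Hence $\operatorname{lip}\nabla f(x)\le\ell(\|\nabla f(x)\|)$.

Otherwise put $s=\|\pi(x)-x^*\|\ge2r_\infty$. The subgradient inequality gives

$$\|\nabla f(x)\|\ge\frac{\varphi(\pi(x))}s\ge\frac{U(s-r_\infty)}s\ge\frac U2. \tag{22}$$

Since $u/(2\ell(u))\le\int_{u/2}^udv/\ell(v)\to0$, we have $\ell(u)/u\to\infty$. The constant $2\Lambda/\gamma$ is linear in $U$. We can therefore choose $U$ so large that $2\Lambda/\gamma\le\ell(U/2)$. This proves $\ell$-smoothness everywhere.

*The instance is hard.* The value and gradient of $f$ at $x$ are determined by $\varphi$ on $B(x,\gamma)$.

If $\|x\|>6R$, every $x'$ in this ball has norm at least $5R$. Then $\max\{f_1(x'),f_2(x')\}\le\Lambda(\|x'\|+R)\le f_3(x')$, so $\varphi=f_3$ on the ball.

If $\|x\|\le6R$ and $x$ is $k$-blind, then (15) gives

$$f_1\le8UR=\frac{\Lambda r_\infty}4<f_2\qquad\text{on }B(x,\gamma).$$

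So the answer depends only on $x$ and $v_1,\dots,v_k$.

Lemma B.1 applies with $Q=6R$. After at most $n-1$ calls, the output $\hat x$ satisfies $\|\pi(\hat x)\|\ge5R$ or $P(\pi(\hat x))>0$ with probability at least $9/10$. In either case $\pi(\hat x)\notin B(x^*,2r_\infty)$. By (22), $\|\nabla f(\hat x)\|\ge U/2>\epsilon$. $\square$

**Proof of Corollary 4.11.** For the upper bound, apply Theorem 4.9 with $u=\frac12(L_0/L_\rho)^{1/\rho}$. Then $\ell(2u)=2L_0$ and $u/\ell(2u)=r_*/4$. Moreover,

$$\frac{r_*}2\le r_\infty=r_*\int_0^\infty\frac{dv}{1+v^\rho}\le\frac\rho{\rho-1}\,r_*.$$

The first inequality and $R\ge3r_\infty$ absorb the constant term in Theorem 4.9. The second, together with Theorem 4.10, gives the lower bound $\Omega(R^2/r_*^2)$.

Finally, every deterministic first-order method needs $\Omega(L_0R/\epsilon)-O(1)$ calls to reach gradient norm $\epsilon$ on $L_0$-smooth biaffine problems in high dimension with a solution within distance $R$ (Nemirovski, 1992; Yoon & Ryu, 2021). These problems are $\ell$-smooth because $\ell\ge L_0$. The larger of the two lower bounds is at least a constant multiple of their sum. $\square$
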